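# Optimal Convergence Rates with Multiway Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of multiway preference feedback are needed to minimize a smooth convex function on $\mathbb R^d$. In each round the learner submits $m$ points and is told only which one is best. Let $Q=\beta D/\epsilon$, where $\beta$ is the smoothness, $D$ bounds the squared distance to a minimizer, and $\epsilon$ is the accuracy. For every $2\le m\le 2^d$ and every $Q$ between an absolute constant and $d^2$, the randomized round complexity is $\Theta(d\sqrt Q/\log m)$. Saha, Feldman, Koren and Mansour gave the rate $O(dQ/\log m)$ and asked whether it is optimal. The main difficulty is the lower bound, since known bounds for exact function values lose a factor of $m$ in this model. For condition number $\kappa\le\min\{d^2,Q\}$, we obtain the rate $O(d\sqrt\kappa\log (2Q)/\log m)$ and, once $\kappa$ exceeds an absolute constant, prove it optimal up to a factor of $\log\kappa$. The same results hold for batches of $m\le d$ pairwise comparisons, with $m$ in place of $\log m$.

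## 1 Introduction

Many optimization problems offer neither gradients nor function values, only a user who can say which of several candidates is best. Each interaction is costly, so one wants to know how much is saved by showing more candidates at once.

**Optimization with Multiway Preferences.** Saha et al. (2023) studied two models. With *batched* feedback, a round compares $m$ pairs of points. With *battling* feedback, a round returns the best of $m$ points. Put $\ell=m$ in the first model and $\ell=\lfloor\log_2m\rfloor$ in the second. They proved that $O(dQ/\ell)$ rounds suffice for smooth convex functions, and that $O(\frac{d\kappa}{\ell}(\log\frac\alpha\epsilon+D))$ rounds suffice under $\alpha$-strong convexity, where $\kappa=\beta/\alpha$. Their lower bound is $\Omega(\frac d\ell\log\frac1\epsilon)$. They left the optimal rate for smooth functions open.

**Related Works and Limitations.** The case of one comparison per round is now well understood. Following the unaccelerated methods of Jamieson et al. (2012) and Saha et al. (2021), Lobanov et al. (2024) studied acceleration under strong convexity, and Richtárik and Mahran (2026) obtained $\tilde O(d\sqrt Q)$ comparisons for smooth convex functions. Lobanov (2026) removed the logarithmic overheads in both settings. He also suggested a mini-batch variant, without an analysis. Dorn et al. (2026) proved that $\Omega(d\min\{d,\sqrt Q,\sqrt\kappa\})$ exact function values are necessary, even for randomized algorithms.

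This last bound transfers well to batches, because $2m$ values determine $m$ comparisons. For battling feedback it gives only $\Omega(d\sqrt Q/m)$. For example, when $m=d$ and $Q=d^2$, both of the lower bounds above are of order $d$. We show that the true complexity is of order $d^2/\log d$.

**The Difficulty with Battling Feedback.** A battling query carries only $\log_2m$ bits, but it depends on $m$ function values. When $m\gg d^2$, those values can determine an entire quadratic, whose minimizer can then be described with $O(d\log Q)$ bits. So neither counting values nor counting bits yields the right bound. We use a further property: the set of objectives consistent with an answer is convex.

**Our contributions.**

1. Our main result is a lower bound of $\Omega(\frac d\ell\min\{d,\sqrt Q\})$ rounds for randomized algorithms. It holds on quadratics and allows battling queries with up to $2^d$ points (Theorem 4).
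2. We give an algorithm that uses $O(\frac d\ell\sqrt Q)$ rounds in either model (Theorems 1 and 3). This improves the rate of Saha et al. (2023) by a factor of $\sqrt Q$ and the best pairwise rate by a factor of $\ell$. With the lower bound, it settles the complexity for $Q\le d^2$ (Corollary 5).
3. Under strong convexity we obtain $O(\frac d\ell\sqrt\kappa\log(2Q))$ rounds. For $\kappa\le\min\{d^2,Q\}$, we prove the lower bound $\Omega(\frac d\ell\sqrt\kappa\,\frac{\log Q}{\log\kappa})$.

## 2 Preliminaries and Problem Statement

**Notation.** $B(x,r)$ is the closed Euclidean ball, $e_1$ is the first coordinate vector, and $\Pi_W$ is the orthogonal projection onto a subspace $W$. We set $\operatorname{sign}(0)=1$. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants.

### 2.1 Problem Setup

The objective $f:\mathbb R^d\to\mathbb R$ is convex and has a $\beta$-Lipschitz gradient. The learner knows a point $w_1$ with $\|w_1-x^*\|^2\le D$ for some minimizer $x^*$. The decision space is all of $\mathbb R^d$. If $f$ is $\alpha$-strongly convex we put $\kappa=\beta/\alpha$, and otherwise $\kappa=\infty$. The parameters are known, and $Q=\beta D/\epsilon\ge1$.

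**Batched Sign Feedback.** The learner submits $m$ pairs $(x^i,y^i)$ and observes every $\operatorname{sign}(f(x^i)-f(y^i))$. Here $1\le m\le d$ and $\ell=m$.

**Battling Feedback.** The learner submits $x^1,\dots,x^m$ and observes the smallest index that minimizes $f(x^i)$. Here $2\le m\le2^d$ and $\ell=\lfloor\log_2m\rfloor$.

Points may be repeated, so smaller queries are also available.

**Objective.** After a fixed number $T$ of rounds, a possibly randomized learner outputs $\hat x$. It is *$\epsilon$-accurate* on a class if $\mathbb E f(\hat x)-f(x^*)\le\epsilon$ for every $f$ in the class.

## 3 Accelerated Optimization with Batched Sign Feedback

### 3.1 Proposed Algorithm: Accelerated-NGD

The routine $\mathrm{Dir}(y,M,\gamma)$ estimates a normalized gradient. Its inputs are a point $y$, a symmetric matrix $M\succeq I$ and a radius $\gamma$. It draws a uniformly random orthonormal basis $u_1,\dots,u_d$ and obtains
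$$s_i=\operatorname{sign}\big(f(y+\gamma Mu_i)-f(y-\gamma Mu_i)\big),\qquad i=1,\dots,d,$$
in $\lceil d/\ell\rceil$ rounds. It returns the unit vector $d^{-1/2}\sum_is_iu_i$.

The algorithm couples a descent sequence $x$ with an auxiliary sequence $z$, as in Nesterov's method. Stretching the probes along $z-y$, which avoids a line search, is an idea of Lobanov (2026).

> **Algorithm 1: Accelerated-NGD$(w,R,K)$.** Set $x=w$. For each phase $j=1,\dots,K$:
>
> 1. Set $z=w$, $\tau=2^{-j-4}$, $N=2^{14}/\tau$, $\lambda=R\sqrt\tau$ and $\gamma=R/(N^4d^{5/2})$.
> 2. Repeat $N$ times:
>    - Set $y=\frac{x+\tau z}{1+\tau}$ and $M=\big(I+\lambda^{-2}(z-y)(z-y)^\top\big)^{1/2}$.
>    - Compute $v=\mathrm{Dir}(y,M,\gamma)$ and $v'=\mathrm{Dir}(y,I,\gamma)$.
>    - Replace $z$ by the projection of $z-\frac{\lambda}{128}M^{-1}v$ onto $B(w,R)$.
>    - Replace $x$ by the best of $x$, $y$ and $y-4\tau\lambda v'$, using two comparisons.
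>
> Return $x$.

An iteration takes $2\lceil d/\ell\rceil+2$ rounds, so the algorithm takes $O(2^Kd/\ell)$ rounds.

**Theorem 1 (Convergence for Smooth Functions).** *With batched feedback, Accelerated-NGD$(w_1,\sqrt D,\lceil\log_4Q\rceil)$ is $\epsilon$-accurate and uses $O(\frac dm\sqrt Q)$ rounds.*

*Proof sketch.* While the gap is large, each iteration makes expected progress in $f(x)$ or in $\|z-x^*\|^2$. A potential combining the two shows that each phase divides the bound on the gap by four. The full proof is in Appendix A.2. ∎

### 3.2 Faster Rates with Strong Convexity

We restart Algorithm 1 with the radius rule of Lobanov (2026).

> **Algorithm 2: Restarted Accelerated-NGD.** Set $w=w_1$, $R=\sqrt{\kappa D}$ and $K=\lceil\log_4(2^{14}\kappa)\rceil$. Repeat $\lceil\log_{12/7}(64Q)\rceil$ times:
>
> 1. Compute $w'=$ Accelerated-NGD$(w,R,K)$.
> 2. Double $R$ if $\|w'-w\|\ge R/2$, and halve it otherwise. Set $w=w'$.
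>
> Return $w$.

**Theorem 2 (Convergence for Strongly Convex Functions).** *With batched feedback, Algorithm 2 is $\epsilon$-accurate on $\alpha$-strongly convex functions and uses $O(\frac dm\sqrt\kappa\log(2Q))$ rounds.*

The proof is in Appendix A.3.

**Remark (Noisy Feedback).** Suppose each answer is independently correct with probability at least $1-\nu>1/2$. Majority votes over $O((1/2-\nu)^{-2}\log(dT/\delta))$ repetitions reproduce a noiseless $T$-round run with probability $1-\delta$. This applies in both models.

## 4 Optimal Rates with Battling (Multiwise-Winner) Feedback

### 4.1 Proposed Algorithm: Accelerated-NGD with Hypercube Queries

Only $\mathrm{Dir}$ changes, and we use the hypercube queries of Saha et al. (2023). Split $\{1,\dots,d\}$ into $\lceil d/\ell\rceil$ blocks of size at most $\ell$. For each block $S$, submit the points
$$y+\gamma M\sum_{i\in S}\sigma_iu_i,\qquad\sigma\in\{\pm1\}^S.$$
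If $\sigma$ wins, set $s_i=-\sigma_i$ for $i\in S$.

**Theorem 3 (Convergence with Battling Feedback).** *With this routine, Algorithms 1 and 2 are $\epsilon$-accurate in the settings of Theorems 1 and 2. They use $O(\frac{d}{\log m}\sqrt Q)$ and $O(\frac d{\log m}\sqrt\kappa\log(2Q))$ rounds, respectively.*

Appendix A treats both feedback models together.

### 4.2 Lower Bound for Multiway Feedback

**Theorem 4 (Convergence Lower Bound).** *There are absolute constants $c,k_0>0$ such that the following holds in both models. Let $k_*=\min\{d,\sqrt Q,\sqrt\kappa\}\ge k_0$. Every $\epsilon$-accurate randomized learner has*
$$T\ \ge\ c\,\frac d\ell\,k_*\,\frac{\log Q}{\log k_*}.$$
*A learner that is $\epsilon$-accurate only on the quadratics in the class still has $T\ge c\,dk_*/\ell$.*

*Proof sketch.* Take a quadratic with a Wishart Hessian $H$ of condition number about $k^2$, where $k\asymp k_*$. Group the rounds into $J$ epochs of about $d$ bits each. We maintain a subspace $W$ of directions in which $H$ has lost much of its entropy. Its expected dimension is $O(J)$.

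Each answer restricts $H$ to a convex set, so the posterior is log-concave. This implies that each direction added to $W$ contributes only $O(k)$ in expectation to $\operatorname{tr}(\Pi_WH^{-1})$. An accurate solution, however, gives a single direction that contributes $\Omega(k^2)$. Hence $J=\Omega(k)$.

Nesting independent instances at smaller and smaller scales gives the factor $\log Q/\log k_*$. The full proof is in Appendix B. ∎

Theorems 1, 3 and 4 together give the optimal rate.

**Corollary 5 (Optimal Rates for Smooth Functions).** *For $k_0^2\le Q\le d^2$, the minimax number of rounds for smooth convex functions is*
$$\Theta\Big(\frac d{\log m}\sqrt{\frac{\beta D}\epsilon}\Big)\ \text{ with battling feedback},\qquad\Theta\Big(\frac dm\sqrt{\frac{\beta D}\epsilon}\Big)\ \text{ with batched feedback}.$$

## 5 Perspective

Asking for the best of $m$ points saves a factor of order exactly $\log m$ over the optimal pairwise method, even for exponentially large $m$. Three questions remain. Under strong convexity, our bounds differ by a factor of $\log\kappa$. For $Q\gg d^2$, cutting-plane methods become preferable (see Richtárik and Mahran, 2026), and we have not determined the exact complexity. Finally, our lower bound does not cover batches larger than $d$ or battles larger than $2^d$.

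# Supplementary Material

## A Proofs of Theorems 1–3

### A.1 The Direction Estimate

**Lemma 6.** *Let $g=\nabla f(y)\ne0$ and $v^0=d^{-1/2}\sum_i\operatorname{sign}\langle Mg,u_i\rangle\,u_i$. Then $\mathbb Ev^0=c_d\,Mg/\|Mg\|$ for some $c_d\in[\frac12,1]$. In either model, $\mathrm{Dir}(y,M,\gamma)=v^0$ except with probability at most $\beta\|M\|^2\gamma d^{5/2}/(4\|g\|)$.*

*Proof.* Let $\xi$ be one coordinate of a uniformly random unit vector. By symmetry the formula for the mean holds with $c_d=\sqrt d\,\mathbb E|\xi|$. Since $\mathbb E\xi^2=1/d$ and $\mathbb E\xi^4\le3/d^2$, Hölder's inequality gives $1/\sqrt3\le c_d\le1$.

At every query point, $f$ exceeds its linearization at $y$ by an amount in $[0,\beta\|M\|^2\gamma^2d/2]$. Suppose $|\langle Mg,u_i\rangle|>\beta\|M\|^2\gamma d/4$. Then two query points that differ by $2\gamma Mu_i$ are strictly ordered as the linearization orders them. So $s_i$ is correct in the batched model. It is also correct in the battling model, since the winner is no worse than its neighbour in direction $i$.

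Finally, apply $\Pr(|\xi|\le t)\le t\sqrt d$, the inequality $\|Mg\|\ge\|g\|$, and a union bound over $i$. ∎

### A.2 Smooth Functions

**Lemma 7.** *Fix $u\in B(w,R)$ and let $e(x)=(f(x)-f(u))_+$. The output $w'$ of Algorithm 1 satisfies $f(w')\le f(w)$ and*
$$\mathbb E\,e(w')\le4^{-K}\big(e(w)+\beta R^2/2\big).$$

*Proof.* By construction $f(x)$ never increases. Also $x,y\in B(w,2R)$ throughout. Indeed, if $\|x-w\|\le2R$ then $\|y-w\|\le2R-\frac{\tau R}{1+\tau}$, and $4\tau\lambda\le\frac{\tau R}{1+\tau}$ because $\tau\le1/32$.

Condition on the starting point $x_0$ of phase $j$, and put
$$\rho=\frac{e(x_0)+4^{-j}\beta R^2}{16}=\frac{e(x_0)}{16}+16\beta R^2\tau^2.$$
Call an iteration *active* if $e(x)>\rho$ and $e(y)>\rho$. After an inactive iteration, $e(x)\le\rho$ for the rest of the phase. We claim that all $N$ iterations are active with probability at most $1/16$.

In an active iteration, write $g=\nabla f(y)$. Convexity gives $\|g\|\ge\rho/(3R)\ge5\beta R\tau^2$, and we have $\|M\|^2\le10/\tau$. By Lemma 6, the probability that some active iteration receives a wrong sign is at most $N\gamma d^{5/2}/(R\tau^3)=2^{-42}$. So it suffices to prove the bound $1/32$ for the process that uses the exact vectors $v^0$.

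Consider the potential
$$\Phi=\frac{e(x)}{16\rho}+\frac{\|z-u\|^2}{R^2},$$
which starts at a value at most $2$. In an active iteration let $b=\langle g,z-y\rangle$. Since $y-x=\tau(z-y)$, convexity gives
$$f(y)\le f(x)+\tau b,\qquad\langle g,z-u\rangle\ge\rho+b.$$
We also have $\|M^{-1}v\|\le1$, $\ \mathbb E M^{-1}v=c_d\,g/\|Mg\|$, and $\lambda^2\|Mg\|^2=\lambda^2\|g\|^2+b^2$. Hence the expected change in the second term of $\Phi$ is at most
$$\frac1N\bigg(1-256\,c_d\,\frac{\rho+b}{\sqrt{\lambda^2\|g\|^2+b^2}}\bigg).\tag{1}$$
The first term never increases. If $f(x)$ falls by at least $\tau\rho/2$, the first term falls by at least $\tau/32=512/N$, because $e(x)>\rho$. There are three cases.

* **Case $b\le-\rho/2$.** Then $f(y)\le f(x)-\tau\rho/2$, and (1) is at most $257/N$.
* **Case $b>-\rho/2$ and $\lambda\|g\|\le\rho+b$.** Then $|b|\le\rho+b$, so (1) is at most $(1-128/\sqrt2)/N$.
* **Case $b>-\rho/2$ and $\lambda\|g\|>\rho+b$.** Then (1) is at most $1/N$. The variable $\langle g,v'\rangle/\|g\|$ is at most $1$ and has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. On that event,
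$$f(y-4\tau\lambda v')\le f(x)+\tau b-\tau\lambda\|g\|+8\beta R^2\tau^3\le f(x)-\tau\rho/2.$$

In every case $\Phi$ decreases by at least $64/N$ in expectation. Stop at the first inactive iteration. Since $\Phi\ge0$, all $N$ iterations are active with probability at most $2/64$, which proves the claim.

The phase therefore ends with
$$\mathbb E\,e(x)\le\rho+\frac{e(x_0)}{16}\le\frac{e(x_0)+4^{-j}\beta R^2}8.$$
Induction on $j$ completes the proof. ∎

Take $w=w_1$, $R=\sqrt D$ and $u=x^*$. Then $e(w_1)\le\beta D/2$, so the expected gap is at most $4^{-K}\beta D\le\epsilon$. This proves Theorem 1 and the first part of Theorem 3.

### A.3 Strongly Convex Functions

Before a restart, put
$$\delta=f(w)-f(x^*),\qquad r=\alpha R^2,\qquad\Psi=\delta^2/r+2^{-14}r.$$
Primes denote the values after the restart. Always $\delta'\le\delta$, and so $\Psi'\le4\Psi$. We show that $\Psi'\le\Psi/3$ with probability at least $15/16$.

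**Case $\|w-x^*\|\le R$.** Lemma 7 with $u=x^*$ gives $\mathbb E\delta'\le2^{-14}r$. With probability at least $15/16$ we have $\delta'\le2^{-10}r$, and hence $\delta'^2/r'\le2^{-18}r$.

If the radius is halved, then $\Psi'\le(2^{-18}+2^{-16})r\le\Psi/3$. If it is doubled, strong convexity gives $R/2\le\|w'-w\|\le2\sqrt{2\delta/\alpha}$. Thus $\delta\ge r/32$ and $\Psi\ge2^{-10}r$, while $\Psi'\le(2^{-18}+2^{-12})r\le\Psi/3$.

**Case $\|w-x^*\|>R$.** Then $\delta\ge r/2$. Let $u$ minimize $f$ on $B(w,R)$. It satisfies $\|u-w\|=R$ and $\nabla f(u)=\zeta(w-u)$ for some $\zeta\ge0$. Smoothness gives $e(w)\le\zeta R^2+\beta R^2/2$, so Lemma 7 yields
$$\mathbb E\,e(w')\le2^{-14}(\zeta+\alpha)R^2.$$
If $\|w'-w\|<R/2$, strong convexity at $u$ gives $e(w')\ge\zeta R^2/2+\alpha R^2/8$. By Markov's inequality, the radius is therefore doubled with probability at least $15/16$. In that event $\Psi'\le\delta^2/(4r)+2^{-12}r\le\Psi/3$.

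In both cases $\mathbb E\Psi'\le(\frac13+\frac4{16})\Psi=\frac7{12}\Psi$. Initially $\Psi\le\beta D$, and always $\delta\le64\Psi$. So the final expected gap is at most $\epsilon$. Each restart takes $O(d\sqrt\kappa/\ell)$ rounds. This proves Theorem 2 and the rest of Theorem 3. ∎

## B Proof of Theorem 4

Wishart matrices were used as hard instances by Braverman et al. (2020) and Dorn et al. (2026). Dorn et al. also state an inequality of the form of Lemma 8, with a sharp constant, for affine slices of the Wishart density. They combine it with an exact trace identity for linear measurements. Our posteriors live on polyhedra that may have exponentially many facets, so we replace that identity by the entropy argument of Lemma 10. Its bookkeeping resembles the use of entropy deficiency in communication complexity (Göös et al., 2016).

### B.1 Standard Facts and the Prior

We write $h$ for differential entropy and use three facts.

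* **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave random vector $Y\in\mathbb R^r$ has finite entropy, and its density is at most $e^{r-h(Y)}$ (Bobkov and Madiman, 2011).
* **(F2)** Let $G$ be a $d\times n$ standard Gaussian matrix with $n\ge d$ (Muirhead, 1982, Chapter 3).
  - The matrix $X=GG^\top$ has density proportional to $\det(X)^{(n-d-1)/2}e^{-\operatorname{tr}X/2}$.
  - For fixed $\zeta\ne0$, we have $\|\zeta\|^2/(\zeta^\top X^{-1}\zeta)\sim\chi^2_{n-d+1}$.
  - By the Bartlett decomposition, given the first $a-1$ columns of $X$, the vector $(X_{ba})_{b\ge a}$ is a translate of $(s,\sqrt s\,\xi)$, where $s\sim\chi^2_{n-a+1}$ and $\xi\sim\mathcal N(0,I_{d-a})$ are independent.
* **(F3)** For the same $G$ and all $t>0$ (Davidson and Szarek, 2001; Rudelson and Vershynin, 2009),
$$\Pr\big(\|G\|>\sqrt d+\sqrt n+t\big)\le e^{-t^2/2},$$
$$\Pr\big(s_{\min}(G)\le t(\sqrt n-\sqrt{d-1})\big)\le(Ct)^{n-d+1}+e^{-cn}.$$

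Throughout, $d$ exceeds a large absolute constant. Fix an integer $1\le p\le d$, and put $k=d/p$ and $n=d+1+2p\le4d$. Let $\mu$ be the law of $H=GG^\top/(16d)$ conditioned on $H\preceq I$. By (F3), this event has probability at least $1-e^{-d/2}$. The density of $\mu$ is proportional to
$$\det(H)^p\,e^{-8d\operatorname{tr}H}\,\mathbf 1\{0\prec H\preceq I\}.$$
The hard objective is $f_H(x)=\frac12x^\top Hx-\langle e_1,x\rangle$.

A **convex procedure with $J$ epochs** is a deterministic procedure of the following form. It starts from the set $\mathcal K_0$ of all symmetric matrices. In epoch $j$ it partitions $\mathcal K_{j-1}$ into at most $4^d$ convex sets and learns the part $\mathcal K_j$ that contains $H$. Its output depends only on what it has learned.

Suppose every value of the objective is an affine function of $H$. In either feedback model, a round then has at most $4^\ell$ answers, and each answer is a system of linear inequalities in $H$. Hence *$\lfloor d/\ell\rfloor$ rounds of a deterministic learner form one epoch.*

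### B.2 A Reverse Jensen Inequality

**Lemma 8.** *Let $H$ have density proportional to $\det(H)^p\phi(H)$, where $\phi$ is bounded, log-concave, and zero outside a bounded set of positive definite matrices. Then*
$$\mathbb E[H^{-1}]\preceq4k\,(\mathbb EH)^{-1}.$$

*Proof.* The hypothesis is preserved by $H\mapsto PHP^\top$ for invertible $P$. So we may assume $\mathbb EH=I$, and it suffices to bound $\mathbb E(H^{-1})_{11}$.

Let $S(H)=1/(H^{-1})_{11}=\min\{x^\top Hx:x_1=1\}$, which is concave in $H$. Let $H'$ be $H$ without its first row and column. Since $\det H=S\det H'$, the density of $H$ equals $S^p\psi$ for a log-concave function $\psi$. For $y\in\mathbb R^d$ and $s\ge0$, define
$$F(y,s)=\int_{He_1=y}(S(H)-s)_+^p\,\psi(H)\,dH'.$$
By (F1), $F$ is jointly log-concave. The function $F(\cdot,0)$ is the density of $Y=He_1$, whose mean is $e_1$. Jensen's inequality therefore gives
$$\log F(e_1,0)\ge\mathbb E\log F(Y,0).\tag{2}$$
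When $He_1=e_1$ we have $S=1$, so $F(e_1,\frac12)=2^{-p}F(e_1,0)$. For $0<t<1$,
$$\begin{aligned}
\mathbb E\Big(1-\frac t{2S}\Big)_+^p&=\int F(y,t/2)\,dy=(1-t)^d\int F\big((1-t)y+te_1,\,t/2\big)\,dy\\
&\ge(1-t)^d\int F(y,0)^{1-t}F(e_1,\tfrac12)^t\,dy\\
&=(1-t)^d\,2^{-pt}\;\mathbb E\Big(\frac{F(e_1,0)}{F(Y,0)}\Big)^t\ \ge\ (1-t)^d\,2^{-pt}.
\end{aligned}$$
The last step uses Jensen's inequality and (2). Subtract both sides from $1$, divide by $t$, and let $t\downarrow0$. Fatou's lemma gives $\frac p2\mathbb E[1/S]\le d+p\log2$. Thus $\mathbb E[1/S]\le2k+2\log2\le4k$. ∎

### B.3 Tracking the Directions That Have Been Learned

Let $W$ be a subspace of dimension $i$. Choose an orthonormal basis $w_1,\dots,w_d$ whose first $i$ vectors span $W$, and set
$$H[W]=\big(\sqrt d\;w_a^\top Hw_b\big)_{a\le i,\ a\le b\le d}.$$
This vector determines $H\Pi_W$ and has $n_W=\sum_{a\le i}(d-a+1)\ge id/2$ entries. Changes of basis act on it linearly through the compact group $O(i)\times O(d-i)$, and so preserve volume. Its entropy therefore depends only on $W$. For $W=\{0\}$ we take the entropy to be $0$.

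**Lemma 9.** *If $\dim W\le\lceil d/2\rceil$, then under $\mu$ the density of $H[W]$ is at most $e^{C_1n_W}$.*

*Proof.* By orthogonal invariance we may use the standard basis. Consider column $a\le\dim W$ of $GG^\top$. It has $r=d-a+1\ge d/2$ entries on or below the diagonal. By (F2), their density given the earlier columns is at most
$$\sup_{s>0}\frac{(s/2)^pe^{-s/2}}{\Gamma(p+\frac{r+1}2)}\le\frac{p!}{\Gamma(p+\frac{r+1}2)}\le\frac1{\Gamma(\frac{r+1}2)}.$$
Passing to $\sqrt dH$ multiplies this by $(16\sqrt d)^r$. Since $r\ge d/2$, Stirling's formula bounds the result by $e^{Cr}$. Multiply over the columns. Conditioning on $H\preceq I$ costs at most a further factor of $2$. ∎

**Lemma 10.** *Let $H\sim\mu$, and let a convex procedure with $J\ge1$ epochs output a unit vector $\hat w$. For every $\Lambda>0$,*
$$\Pr\big(\hat w^\top H^{-1}\hat w\ge\Lambda\big)\le\frac{CJk}\Lambda+\frac{7J}d.$$

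*Proof.* Ignore parts of probability zero. Write $\mathbb E_j$ and $h_j$ for expectation and entropy under $\mu$ conditioned on $\mathcal K_j$. Since $\mathcal K_j$ is convex, this law is log-concave and satisfies the hypothesis of Lemma 8.

**Step 1: a growing subspace.** For $\dim W\le\lceil d/2\rceil$, define
$$V_j(W)=h_j(H[W])+(C_1+1)\,n_W.$$
By Lemma 9, the conditional density of $H[W]$ is at most $e^{C_1n_W}/\mu(\mathcal K_j)$. Hence
$$V_j(W)\ge n_W-\log\frac1{\mu(\mathcal K_j)}.\tag{3}$$

Put $W_0=\{0\}$. For $1\le j<J$, construct $W_j$ by starting from $W=W_{j-1}$ and applying the following rule for as long as possible:

> If $\dim W<d/2$ and some unit vector $w\perp W$ has $V_j(W+\mathbb Rw)\le V_j(W)$, add $w$ to $W$.

Make these choices deterministically, so that $W_j$ depends only on the first $j$ answers. By (3), the rule adds nothing at $j=0$. Finally, put $W_J=W_{J-1}+\mathbb R\hat w$.

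Conditioning does not increase entropy on average. So for $1\le j<J$,
$$\mathbb EV_j(W_j)\le\mathbb EV_j(W_{j-1})\le\mathbb EV_{j-1}(W_{j-1})\le\dots\le0.$$
There are at most $4^{jd}$ possible sets $\mathcal K_j$, so $\mathbb E\log(1/\mu(\mathcal K_j))\le jd\log4$. Now (3) and $n_W\ge d\dim W/2$ give $\mathbb E\dim W_j\le3j$ for $j<J$. Therefore
$$\mathbb E\dim W_J\le3J.\tag{4}$$

Call epoch $j$ *regular* if $\dim W_{j-1}<d/2$ and $\mu(\mathcal K_j)\ge8^{-d}\mu(\mathcal K_{j-1})$. By (4), the first condition fails in some epoch with probability at most $6J/d$. The second fails in a given epoch with probability at most $4^d8^{-d}\le1/d$. So all epochs are regular except with probability $7J/d$.

**Step 2: curvature outside the subspace.** We claim that, if epoch $j$ is regular and $W=W_{j-1}$, then
$$\mathbb E_jH\succeq c\,\Pi_{W^\perp}.\tag{5}$$
Let $r=d-\dim W\ge d/2$. Fix $y=w+y'$, where $w\perp W$ is a unit vector and $y'\in W$. Consider the $r$-dimensional vector $Y=\sqrt d\,\Pi_{W^\perp}Hy$.

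The vector $Hy'$ is determined by $H[W]$. The coordinates of $\sqrt d\,\Pi_{W^\perp}Hw$ are exactly the entries that $H[W+\mathbb Rw]$ adds to $H[W]$. Since the rule stopped at $W$, the chain rule gives
$$h_{j-1}(Y)\ge h_{j-1}(Y\mid H[W])=h_{j-1}(H[W+\mathbb Rw])-h_{j-1}(H[W])>-(C_1+1)r.$$
By (F1), the density of $Y$ given $\mathcal K_{j-1}$ is at most $e^{(C_1+2)r}$. Its density given $\mathcal K_j$ is therefore at most
$$8^de^{(C_1+2)r}\le\big(64e^{C_1+2}\big)^r.$$
A ball of radius $t\sqrt r$ in $\mathbb R^r$ has volume at most $(\sqrt{2\pi e}\,t)^r$. So for a small absolute constant $t$, we have $\|Y\|\ge t\sqrt r$ with probability at least $1/2$ given $\mathcal K_j$. Using $H\succeq H^2$,
$$y^\top(\mathbb E_jH)y\ge\mathbb E_j\|Hy\|^2\ge\frac{t^2r}{2d}\ge\frac{t^2}4.$$
This holds for all such $y$, which proves (5).

For every unit vector $w\perp W_{j-1}$, (5) gives
$$w^\top(\mathbb E_jH)^{-1}w=\max_y\big\{2\langle w,y\rangle-y^\top(\mathbb E_jH)y\big\}\le1/c.$$
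By Lemma 8, in a regular epoch all these vectors satisfy
$$w^\top\mathbb E_j[H^{-1}]\,w\le C_2k.\tag{6}$$

**Step 3: summing over epochs.** Let $P_j=\Pi_{W_j}-\Pi_{W_{j-1}}$ and
$$Z=\sum_{j=1}^J\mathbf 1\{j\text{ is regular}\}\operatorname{tr}(P_jH^{-1}).$$
The first $j$ answers determine both $P_j$ and whether epoch $j$ is regular. Thus (6) and (4) give $\mathbb EZ\le C_2k\,\mathbb E\dim W_J\le3C_2Jk$. When all epochs are regular,
$$Z=\operatorname{tr}(\Pi_{W_J}H^{-1})\ge\hat w^\top H^{-1}\hat w.$$
Markov's inequality finishes the proof. ∎

### B.4 Hardness of One Quadratic

**Lemma 11.** *There are absolute constants $A\ge1$ and $c_1\in(0,1)$, and a distribution $\mu^\circ$, with the following properties. Every $H$ drawn from $\mu^\circ$ satisfies*
$$\frac{I}{Ak^2}\preceq H\preceq I,\qquad\|H^{-1}e_1\|^2\le Ak^3.$$
*For $H\sim\mu^\circ$, a convex procedure with $1\le J\le c_1k$ epochs outputs $\hat x$ with $f_H(\hat x)-\min f_H\le k/(8A^2)$ with probability at most $1/4$.*

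*Proof.* First consider the unconditioned matrix $H=GG^\top/(16d)$. By (F2), $(H^{-1})_{11}$ has the law of $16d/\chi^2_{2p+2}$.

Let $g^\top$ be the first row of $G$, and let $G'$ consist of the other rows. Block inversion gives
$$H^{-1}e_1=(H^{-1})_{11}\,(1,-q),\qquad q=(G'G'^\top)^{-1}G'g.$$
Given $G'$, the vector $q$ is a centered Gaussian with covariance $(G'G'^\top)^{-1}$. By (F2), $\|q\|^2$ has the law of a ratio $\chi^2_{d-1}/\chi^2_{2p+3}$.

Uniformly in $s\ge1$, the variable $\chi_s^2/s$ lies between two positive absolute constants with probability at least $0.99$. Also $\sqrt n-\sqrt{d-1}\ge2p/(3\sqrt d)$. Together with (F3), this shows that for a large absolute $A$, the following all hold with probability at least $1/2$:
$$\frac I{Ak^2}\preceq H\preceq I,\qquad(H^{-1})_{11}\le Ak,\qquad\frac{k^3}A\le\|H^{-1}e_1\|^2\le Ak^3.$$
Let $\mu^\circ$ be the law conditioned on this event. Then $\mu^\circ\le2\mu$.

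Suppose the event holds and $\hat x$ has the stated accuracy. With $x^*=H^{-1}e_1$ and $\|x\|_H^2=x^\top Hx$, we have $\|\hat x-x^*\|_H^2\le k/(4A^2)$. Hence
$$\|\hat x-x^*\|^2\le\frac{k^3}{4A}\le\frac{\|x^*\|^2}4,\qquad\text{and so}\qquad\|\hat x\|^2\ge\frac{k^3}{4A}.$$
Since $\|x^*\|_H^2=(H^{-1})_{11}\le Ak$, we also have $\|\hat x\|_H^2\le4Ak$. By Cauchy–Schwarz, $\hat w=\hat x/\|\hat x\|$ satisfies
$$\hat w^\top H^{-1}\hat w\ge\frac1{\hat w^\top H\hat w}\ge\frac{k^2}{16A^2}.$$
(Set $\hat w=e_1$ if $\hat x=0$.) By Lemma 10 and $k\le d$, this inequality has probability $O(J/k)$ under $\mu$, and hence under $\mu^\circ$. Choose $c_1$ small enough. ∎

### B.5 Completing the Proof

Set $p=\lceil C_3d/k_*\rceil$ for a sufficiently large absolute constant $C_3$. Then
$$\frac{k_*}{2C_3}\le k\le\frac{k_*}{C_3}.$$
By choosing $k_0$ large, we may assume that $k$ exceeds any fixed constant. In particular $p\le d$. Put $J=\lfloor c_1k\rfloor$.

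Translating and rescaling the argument, and rescaling the values, preserve the feedback. It therefore suffices to give hard instances with $w_1=0$ and parameters $\beta',\alpha',D',\epsilon'$ such that
$$\beta'D'/\epsilon'\le Q,\qquad\beta'/\alpha'\le\kappa.\tag{7}$$
By Markov's inequality, the learner's gap is at most $4\epsilon'$ with probability at least $3/4$. For any distribution on instances, we can fix the learner's random seed so that this remains true over the distribution.

**Quadratics.** Take $f_H$ with $H\sim\mu^\circ$, and let
$$\beta'=1,\qquad\alpha'=\alpha_0:=\frac1{Ak^2},\qquad D'=Ak^3,\qquad\epsilon'=\frac k{32A^2}.$$
Condition (7) holds if $C_3^2\ge32A^3$. Lemma 11 then gives $T>J\lfloor d/\ell\rfloor=\Omega(dk_*/\ell)$. This is the second assertion of Theorem 4. It also gives the first assertion when $Q<k^8$.

For $Q\ge k^8$ we nest $L=\lfloor\log Q/(8\log k)\rfloor\ge1$ instances. Dorn et al. (2026) use nested perturbations for their $\Omega(d\log Q)$ bound. Here each level contains an ill-conditioned quadratic.

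**Placing one quadratic inside another.** Put $\theta=k^{-4}$. Fix a smooth function $\chi$ that equals $1$ on $B(0,2)$, vanishes outside $B(0,3)$, and has value, gradient and Hessian bounded by absolute constants. For $r\ge\theta$ and $\alpha_0I\preceq H,H'\preceq I$, the product rule shows that
$$\chi(x/r)\Big(\tfrac12x^\top(H'-H)x-\theta\langle e_1,x\rangle\Big)\tag{8}$$
has Hessian norm at most an absolute constant $C_0\ge1$. Take $r=\alpha_0/(11C_0)$. For large $k$,
$$\theta\big(\sqrt{Ak^3}+1\big)\le r.\tag{9}$$

Define $\omega$ by $\omega(1)=0$ and
$$\omega'(t)=\begin{cases}2C_0(t-r)_+,&t\le3r,\\ \big(4C_0r-\frac{\alpha_0}2(t-3r)\big)_+,&t\ge3r.\end{cases}$$
Since $3r+8C_0r/\alpha_0\le1$, we have $\omega=0$ on $[1,\infty)$. Let $\phi_{H,H'}(x)$ be the sum of (8) and $\omega(\|x\|)$. This function vanishes outside the unit ball and is affine in $H'$.

The Hessian of $\omega(\|x\|)$ has eigenvalues $\omega''(t)$ and $\omega'(t)/t$, where $t=\|x\|$. They are at most $2C_0$. They are nonnegative for $t\le2r$, at least $C_0$ for $2r\le t\le3r$, and at least $-\alpha_0/2$ for $t\ge3r$. Checking these three regions shows that the continuously differentiable function
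$$\tfrac12x^\top Hx+\phi_{H,H'}(x)$$
is $(\alpha_0/2)$-strongly convex and $(1+3C_0)$-smooth. On $B(0,r)$ it equals $\theta^2f_{H'}(x/\theta)$ plus a constant.

**The nested instance.** Draw $H_1,\dots,H_L$ independently from $\mu^\circ$. Set
$$s_j=\theta^{j-1},\qquad x_0^*=0,\qquad x_j^*=x_{j-1}^*+s_jH_j^{-1}e_1,\qquad B_j=B(x_j^*,s_j),$$
$$F_1=f_{H_1},\qquad F_{j+1}(x)=F_j(x)+s_j^2\,\phi_{H_j,H_{j+1}}\Big(\frac{x-x_j^*}{s_j}\Big).$$
By (9), $B_{j+1}\subseteq B(x_j^*,rs_j)\subseteq B_j$. By induction, $F_j$ equals $\frac12\|x-x_j^*\|_{H_j}^2$ plus a constant on $B_j$, and it is globally $(\alpha_0/2)$-strongly convex and $(1+3C_0)$-smooth. Moreover, $F_L=F_j$ outside $B_j$.

Run the learner on $F_L$, whose minimizer $x_L^*$ lies in $B_1$, with
$$\beta'=1+3C_0,\qquad\alpha'=\alpha_0/2,\qquad D'=4Ak^3,\qquad\epsilon'=\alpha_0s_L^2/16.$$
Here $\beta'D'/\epsilon'=O(k^{8L-3})$ and $\beta'/\alpha'=O(k^2)$, so (7) holds for large $C_3$ and $k$. By strong convexity, a gap of at most $4\epsilon'$ forces the output into $B_L$.

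**Each level takes many rounds.** Regard the output as being queried in every round after round $T$. Let $t_j$ be the first round that queries a point of $B_j$, and put $t_0=1$. Then $t_0\le t_1\le\dots\le t_L$, and $t_L\le T+1$ with probability at least $3/4$.

Since $F_L=F_j$ outside $B_j$, the time $t_j$ and the queries up to and including that round are the same as in the run on $F_j$. They depend only on $H_1,\dots,H_j$.

Put $T_0=(J-1)\lfloor d/\ell\rfloor$. Call level $j$ *short* if $t_{j-1}<\infty$ and $t_j<t_{j-1}+T_0$. Condition on $H_1,\dots,H_{j-1}$ with $t_{j-1}<\infty$. This fixes all answers before round $t_{j-1}$, while $H_j$ still has law $\mu^\circ$. The values of $F_j$ are affine in $H_j$. Hence the $T_0$ rounds of the run on $F_j$ that start at round $t_{j-1}$ form $J-1$ epochs of a convex procedure for $H_j$.

These rounds query at most $2mT_0\le2^{d+1}d^2\le4^d$ points. Map each such point $x$ to $(x-x_{j-1}^*)/s_j$. One more epoch selects the first of these images that minimizes $f_{H_j}$, and outputs it. If level $j$ is short, some image lies within distance $1$ of $H_j^{-1}e_1$. The output then has gap at most $1/2\le k/(8A^2)$. By Lemma 11, level $j$ is short with probability at most $1/4$.

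By Markov's inequality, fewer than $L/2$ levels are short with probability at least $1/2$. Some outcome therefore has this property together with $t_L\le T+1$. For that outcome,
$$T\ge t_L-t_0\ge\frac{LT_0}2=\Omega\Big(\frac d\ell\,k_*\,\frac{\log Q}{\log k_*}\Big).$$
This completes the proof of Theorem 4. ∎
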